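\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fS}{\mathfrak S}
\newcommand{\sfM}{\mathsf M}
\newcommand{\sfP}{\mathsf P}
\newcommand{\hel}{\mathrm h}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sdata}{\sigma_{\mathrm{data}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{As}[Th]{Assumption}

\title{Learning the noise level under the relaxed manifold assumption\\ in growing ambient dimension}
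\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ points drawn from a $\beta$-smooth image of a $d$-dimensional cube in $\R^D$ and corrupted by Gaussian noise of unknown variance. The score of this distribution is known to be learnable at a polynomial rate. We ask how well the noise variance can be learned. When $\log\log n\ll\log D\ll\log n$, we show that its minimax risk is $\exp\{-(1+o(1))\sqrt{(\beta/d)\log n\log D}\}$, and that the Bayes denoiser has the same rate. When $D$ is polynomial in $n$ and $\beta>d/4$, the risk has plateaus: it stays at the order $D^{-2\beta j/d}$, with an integer $j$, while $n$ grows by a power of $D$. For all $\beta$ and $d$, we also find the exact exponent of the accuracy to which a small score matching error determines the noise level.
\end{abstract}

\section{Introduction}

The relaxed manifold assumption of \citet{YP} models the observations as
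\begin{equation}\label{eq:model}
 Y_i=g^*(U_i)+\sdata\,\xi_i,\qquad 1\le i\le n,
\end{equation}
where $g^*:[0,1]^d\to\R^D$ is $\beta$-smooth, and $U_i\sim\mathrm{Un}([0,1]^d)$ and $\xi_i\sim\mathcal N(0,I_D)$ are independent. Start the Ornstein--Uhlenbeck process $\dd X_t=-X_t\dd t+\sqrt2\,\dd W_t$ at $X_0=g^*(U)+\sdata\xi$. The score of $X_t$ is then
\begin{equation}\label{eq:score}
 s^*(y,t)=\frac{-y+m_tf^*(y,t)}{m_t^2\sdata^2+1-m_t^2},\qquad m_t=e^{-t},\qquad f^*(y,t)=\E[g^*(U)\,|\,X_t=y].
\end{equation}
\citet{YP} run denoising score matching over functions of this form, with a trainable scalar in place of $\sdata$ and a neural network in place of the denoiser $f^*$. They bound the squared error by $n^{-2\beta/(2\beta+d)}$ times a polynomial in $D$ and $\log n$. The noise level is also a trainable parameter in \citep{YMP}.

These guarantees concern only the combination \eqref{eq:score}. \emph{Can its two ingredients, $\sdata$ and $f^*$, be learned as well?} The score is enough for generating another noisy sample. To remove the noise, one must also know how much of the observed variability is noise. The difficulty is that a rapidly oscillating generator can imitate a small amount of it. Earlier work on unknown Gaussian noise does not measure this effect.

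\begin{itemize}
\item In dimension one the rates are logarithmic \citep{Matias}. For a bounded signal, the optimal accuracy for $\sdata^2$ is $\log\log n/\log n$ \citep{Kotekal}. These results make no use of the ambient dimension.
\item Moment methods give polynomial rates for mixtures with a fixed number of components \citep{Lindsay,WY,Doss,Bui}. Related methods apply to signals on an algebraic set of fixed degree \citep{KP,GMSS}. The law of $g^*(U)$ need not have either structure.
\item \citet{KPCS} and \citet{Shen} show that in high dimension a single observation reveals the noise level, with an error of order $D^{-1/2}$ at best. Averaging $\|Y_i\|^2/D$ over the sample reduces the variance, but leaves a bias of order $1/D$ for every $n$.
\end{itemize}

\head{Our contribution.} We study the regime $D\ge\log n$, which \citet[Section 4]{YP} single out as the hard one for their model.
\begin{itemize}
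\item We determine how far apart two noise levels can be when the corresponding scores are $\eps$-close. The answer is a staircase in $\eps$ with steps at the heights $D^{-2\beta j/d}$ (Theorem \ref{th:stab}).
\item We prove that the minimax risk for $\sdata^2$ is $\exp\{-\Theta(\sqrt{\log n\log D})\}$ for $\log n\le D\le n$. Away from the ends of this range, the constant in the exponent is $\sqrt{\beta/d}$ (Theorem \ref{th:sharp}), and the same holds for $f^*$ (Corollary \ref{co:den}). In that regime the score is learnable at a polynomial rate, while neither of its ingredients is.
\item For $\beta>d/4$, we find the minimax risk up to a constant factor on infinitely many polynomial ranges of $n$. On each of them its order does not depend on $n$ (Theorem \ref{th:poly}).
\end{itemize}

\head{Notation.} We write $\gamma_v=\mathcal N(0,vI_D)$ and $\cB$ for the closed unit ball of $\R^D$. Bold letters are multi-indices. The Hellinger distance is given by $\hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $\beta$ and the H\"older radius $H$ unless stated otherwise. Throughout, $D\ge4$ and
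\[
 \alpha=2\beta/d.
\]

\head{Paper structure.} Section \ref{sec:prelim} contains definitions and Section \ref{sec:main} the results. Section \ref{sec:note} describes what remains open. Section \ref{sec:sketch} explains the ideas and their origins. Complete proofs are in the appendices.

\section{Preliminaries and notations}\label{sec:prelim}

\head{Smoothness classes.} Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\cG$ consists of the maps $g:[0,1]^d\to\cB$ whose coordinates $g_l$ satisfy $|\partial^\bk g_l|\le H$ for $1\le|\bk|\le\lfloor\beta\rfloor$ and
\[
 |\partial^\bk g_l(u)-\partial^\bk g_l(u')|\le H\|u-u'\|_\infty^{\beta-\lfloor\beta\rfloor}\qquad\text{for }|\bk|=\lfloor\beta\rfloor.
\]
For $\theta=(g,\sigma)\in\cG\times[0,1)$, let $\sfP_\theta$ be the law of $g(U)+\sigma\xi$.

\head{Score matching error.} Let $s_\theta(\cdot,t)$ be the score of $X_t$ when $X_0\sim\sfP_\theta$. For $0<t_0\le1/2$ and $T\ge1$, put
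\[
 \cE(\theta\,|\,\theta^*)=\int_{t_0}^T\E\|s_\theta(X_t,t)-s_{\theta^*}(X_t,t)\|^2\,\dd t,\qquad X_0\sim\sfP_{\theta^*}.
\]
This is the excess denoising score matching risk of $s_\theta$. None of our constants depends on $t_0$ or $T$. By de Bruijn's identity, the integrand is minus the time derivative of the relative entropy between the two processes at time $t$. Hence
\begin{equation}\label{eq:debruijn}
 \cE(\theta\,|\,\theta^*)\le\KL(\sfP_{\theta^*}\|\sfP_\theta).
\end{equation}

\head{Norms of polynomials.} For $Q=\sum_\bk q_\bk x^\bk$, let $\|Q\|_*^2=\sum_\bk\bk!\,q_\bk^2$. If $\deg Q\le k$, then $\sum_l\|\partial_lQ\|_*^2\le k\|Q\|_*^2$. On such polynomials, differentiation along a unit vector therefore has norm at most $\sqrt k$, and the Laplacian $\Delta$ has norm at most $k\sqrt D$. Exponentiating these operators, we get for $x\in\cB$ and $\tau\ge0$
\begin{equation}\label{eq:shift}
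 e^{-k}\|Q\|_*\le\|Q(x+\cdot)\|_*\le e^k\|Q\|_*,\qquad \|e^{\tau\Delta/2}Q\|_*\le e^{\tau k\sqrt D/2}\|Q\|_*.
\end{equation}
The operator $e^{-v\Delta/2}$ maps monomials to Hermite polynomials. By their orthogonality, $F=e^{-v\Delta/2}Q$ satisfies
\begin{equation}\label{eq:hermite}
 \E F(x+\sqrt v\,\xi)=Q(x),\qquad \E F(x+\sqrt v\,\xi)^2=\sum_\bk\frac{v^{|\bk|}}{\bk!}\big(\partial^\bk Q(x)\big)^2.
\end{equation}

\head{Harmonic polynomials.} Let $\cP_j$ be the space of polynomials of degree at most $j$ with $\Delta Q=0$. It is closed under differentiation. Its dimension is $N_j=\binom{D+j-1}{j}+\binom{D+j-2}{j-1}$, with $N_0=1$, so that
\begin{equation}\label{eq:dim}
 D/j\le N_j/N_{j-1}\le2D,\qquad (D/j)^j\le N_j\le2D^j.
\end{equation}
We call a compact set $S\subset\R^D$ \emph{$j$-thin} if the elements of $\cP_j$ that vanish on $S$ form a space of dimension at least $N_j/2$.

\section{Main results}\label{sec:main}

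We keep the model of \citet[Assumption 3.1]{YP} unchanged.

\begin{As}\label{as}
The observations $Y_1,\dots,Y_n$ are i.i.d.\ with law $\sfP_{\theta^*}$, where $\theta^*=(g^*,\sdata)\in\cG\times[0,1)$ is unknown.
\end{As}

\subsection{Noise level identification}

Suppose that a member of the model has a small score matching error. The worst possible error of its noise variance is
\[
 \omega(\eps,D)=\sup\big\{|\sigma^2-\sdata^2|:\ \cE(\theta\,|\,\theta^*)\le\eps^2\big\},
\]
where $\theta=(g,\sigma)$ and $\theta^*=(g^*,\sdata)$ range over $\cG\times[0,1)$. Define
\[
 \psi(\eps,D)=\inf_{j\in\{1,2,\dots\}}\Big\{D^{-\alpha j}+D^{-1/2}\eps^{1/j}\Big\}.
\]

\begin{Th}\label{th:stab}
Fix $\varkappa\ge1$ and $\eta>0$. For all sufficiently large $D$ and all $D^{-\varkappa}\le\eps\le D^{-1/2}$,
\[
 \psi(\eps,D)\wedge D^{-1-\eta}\ \lesssim\ \omega(\eps,D)\ \lesssim\ \psi(\eps,D)\wedge D^{-1}.
\]
The hidden constants may also depend on $\varkappa$ and $\eta$.
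\end{Th}

The proof is in Appendix \ref{app:stab}. Since $\eta$ is arbitrary, the theorem gives the exact power of $D$ in $\omega$. The bounds match up to a constant once $\psi\le D^{-1-\eta}$. In particular, for each integer $j>1/\alpha$,
\[
 \omega(\eps,D)\asymp D^{-\alpha j}\qquad\text{when}\qquad D^{-(j+1)(\alpha j-1/2)}\le\eps\le D^{-j(\alpha j-1/2)}.
\]
Within this range, a better score says nothing more about the noise level, up to a constant factor.

\subsection{Noise level estimation}

Let $\fR(n,D)=\inf_{\widehat v}\sup_{\theta^*}\E|\widehat v-\sdata^2|$ be the minimax risk under Assumption \ref{as}.

\begin{Th}\label{th:sharp}
For all sufficiently large $n$ and all $\log n\le D\le n$,
\[
 e^{-C\sqrt{\log n\log D}}\le\fR(n,D)\le e^{-c\sqrt{\log n\log D}}.
\]
If, in addition, $\log D/\log\log n\to\infty$ and $\log D/\log n\to0$, then
\begin{equation}\label{eq:sharp}
 \fR(n,D)=\exp\Big\{-(1+o(1))\sqrt{\tfrac\beta d\,\log n\,\log D}\Big\}.
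\end{equation}
\end{Th}

The proof is in Appendix \ref{app:sharp}. Here a large ambient dimension helps. In the range of the theorem, a polynomial rate in $n$ is possible if and only if $D$ is at least a positive power of $n$. For $D=n^{o(1)}$, the risk is smaller than every power of $1/D$, and hence of $1/\log n$. It thus improves on the norm-based estimate and on the one-dimensional rate of \citet{Kotekal} by more than any power. The lower bound applies in particular to the scalar fitted by denoising score matching.

When $D$ is polynomial in $n$, a finer structure appears.

\begin{Th}\label{th:poly}
Fix $\varkappa\ge1$ and $\eta>0$. For all sufficiently large $D$ and all $D\le n\le D^\varkappa$,
\begin{equation}\label{eq:poly}
 D^{-1-\eta}\wedge\psi(n^{-1/2},D)\ \lesssim\ \fR(n,D)\ \lesssim\ D^{-1}\wedge\inf_{j\ge1}\Big\{D^{-\alpha j}+\Big(\frac{D\log D}n\Big)^{\frac1{2j}}\Big\}.
\end{equation}
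If $\beta>d/4$ and $j>2/(2\alpha-1)$ is a fixed integer, then
\begin{equation}\label{eq:plateau}
 \fR(n,D)\asymp D^{-2\beta j/d}\qquad\text{for all}\qquad D^{2\alpha j^2+1}\log D\le n\le D^{(j+1)(2\alpha j-1)}.
\end{equation}
The hidden constants may also depend on $\varkappa,\eta$ in \eqref{eq:poly} and on $j$ in \eqref{eq:plateau}.
\end{Th}

The proof is in Appendix \ref{app:poly}. The condition on $j$ says exactly that the range in \eqref{eq:plateau} is polynomially long. For Lipschitz curves ($d=\beta=1$), the risk is of order $D^{-2}$ for $D^5\log D\le n\le D^6$, of order $D^{-4}$ for $D^{17}\log D\le n\le D^{21}$, and so on.

\subsection{Denoiser estimation}

Put $\|f\|_{\theta}^2=\int_{1/2}^1\E\|f(X_t,t)\|^2\dd t$, where $X_0\sim\sfP_\theta$.

\begin{Co}\label{co:den}
Under the growth conditions of \eqref{eq:sharp}, the denoiser $f^*$ in \eqref{eq:score} satisfies
\[
 \inf_{\widehat f}\sup_{\theta^*}\E\|\widehat f-f^*\|_{\theta^*}=\exp\Big\{-(1+o(1))\sqrt{\tfrac\beta d\,\log n\,\log D}\Big\}.
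\]
\end{Co}

The proof is in Appendix \ref{app:den}. If $\sdata$ were known, \eqref{eq:score} would turn the score estimate of \citet{YP} into a denoiser with a polynomial rate. The slowdown is therefore caused by one unknown scalar.

\section{A note on the remaining gaps}\label{sec:note}

Outside the plateaus we do not determine the exact power of $D$ in $\fR(n,D)$. The two sides of \eqref{eq:poly} can differ there, by a factor of at most $D\sqrt{\log D}$ when $\eta\le1$. Theorem \ref{th:stab} has no such gap. The extra factor is the price our estimate pays for searching over possible images of $g^*$. We also leave open the constant in the exponent when $D$ is a fixed power of $\log n$. Finally, our estimate uses $d$, $\beta$ and $H$, and it is not computationally efficient.

\section{Proof sketches of main results}\label{sec:sketch}

Both bounds locate the same threshold. A generator can imitate extra noise of variance $\tau$ in all moments up to order $2j$ when $\tau\ll D^{-\alpha j}$, and cannot when $\tau\gg D^{-\alpha j}$.

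\subsection{Proof sketch of the upper bounds}

\head{Step 1: vanishing polynomials.} We approximate $g^*$ by a piecewise polynomial map with about $D^j$ pieces. Half of the space $\cP_j$ vanishes on its image. Polynomials vanishing on the support are a standard tool for finite mixtures \citep{Lindsay,WY,DK}. Here they vanish only near the support, and the resulting error is far larger than the signal we want to detect.

\head{Step 2: a relative error bound.} We compare these polynomials with their own derivatives. Under any measure of the form $\nu*\gamma_\tau$, differentiation increases the $L^2$-norm on $\cP_j$ by at most $\sqrt{j/\tau}$. This is a Gaussian frequency bound in the spirit of \citet{Poon}. We average the comparison with Christoffel kernels (see \citealp{PPL} for their use in support inference), which gains a factor $D$ and makes the threshold sharp.

\head{Step 3: testing.} The argument applies to all measures near a given thin set. They form a convex class, so the tests of \citet{LeCam} apply, and we pay only for the choice of the thin set.

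\subsection{Proof sketch of the lower bounds}

\head{Step 1: a small design.} We assign one of about $D^j$ sign patterns to each cell of the latent cube, so that the signs are $(2j+1)$-wise independent. Cubature from codes is due to \citet{Kuperberg} among others, and signed designs of this size appear in \citep{Dillon}.

\head{Step 2: absorbing the noise.} Up to order $2j+1$, added noise acts like a signed change in the law of the amplitudes of these patterns. The generator realizes this change by staying at certain points for slightly longer or shorter times. A further correction removes its effect on higher moments.

\appendix

\section{Proof of Theorem \ref{th:stab}}\label{app:stab}

\head{Step 1: thin approximation.} The following lemma is proved in Appendix \ref{app:thin}.

\begin{Lem}\label{lem:thin}
For each $j\ge1$ there are a radius $r_j$ and a finite family $\fS_j$ of $j$-thin sets, with
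\[
 r_j^2\le CDj^{2\beta}(j/D)^{\alpha j},\qquad\log|\fS_j|\le CjD^{j+1}\log D,
\]
such that the image of every $g\in\cG$ lies within distance $r_j$ of some $S\in\fS_j$.
\end{Lem}

\head{Step 2: separation.} The next lemma is proved in Appendix \ref{app:sep}. Its constants are absolute.

\begin{Lem}\label{lem:sep}
Let $\mu,\nu$ be probability measures on $\cB$, let $1/2\le v<w\le1$, and put $\hel=\hel(\mu*\gamma_v,\nu*\gamma_w)$.
\begin{enumerate}
\item[(i)] If $w-v\ge2/D$, then $\hel\ge c\big(1\wedge(w-v)\sqrt D\big)$.
\item[(ii)] If the support of $\mu$ lies within distance $r$ of a $j$-thin set and $9j^2r^2/D\le\tau\le(w-v)\wedge D^{-1/2}$, then $\hel\ge\big(c\tau\sqrt{D/j}\big)^j$.
\end{enumerate}
\end{Lem}

\head{Step 3: the upper bound.} Let $\cE(\theta\,|\,\theta^*)\le\eps^2$. Choose $t\in[1/2,1]$ at which the integrand is at most $2\eps^2$. Let $p$ and $q$ be the densities of $X_t$ under $\theta^*$ and $\theta$. They belong to the model, with generators $m_tg^*,m_tg\in\cG$ and variances in $[1/2,1]$. These variances differ by $\tau=m_t^2|\sigma^2-\sdata^2|$. Proposition \ref{pr:poinc}, applied to $\sqrt{p/q}$ under $q$, gives $1-(\int\sqrt{pq})^2\le C\eps^2$. Hence $\hel(p,q)\le C\eps$.

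Since $\eps\le D^{-1/2}$ and $D$ is large, Lemma \ref{lem:sep}(i) yields $\tau\le C/D\le D^{-1/2}$. Now apply Lemmata \ref{lem:thin} and \ref{lem:sep}(ii), taking for $\mu$ the signal law with the smaller noise variance. Either $\tau<9j^2r_j^2/D$ or $(c\tau\sqrt{D/j})^j\le C\eps$. Thus, for every $j\ge1$,
\[
 \tau\lesssim j^{2+2\beta}(j/D)^{\alpha j}+\sqrt{j/D}\,\eps^{1/j}.
\]
Let $J=\lceil(\varkappa+1/2)/\alpha\rceil$. The second summand in the definition of $\psi$ increases with $j$ and dominates the first at $j=J$. Restricting the infimum to $j\le J$ therefore changes $\psi$ by a factor of at most $2$. This proves the upper bound.

\head{Step 4: the lower bound.} The construction is given in Appendix \ref{app:pair}.

\begin{Lem}\label{lem:pair}
There is $C_0=C_0(d,\beta,H)$ with the following property. Let $j\ge1$ and $K\ge2j+1$ be integers, let $A=K^{C_0K}$, and let $0<\tau\le A^{-1}(D^{-\alpha j}\wedge D^{-1})$. Then there are $\theta_0,\theta_1\in\cG\times[0,1)$ with noise variances $1/2+\tau$ and $1/2$ such that
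\[
 \KL(\sfP_{\theta_0}\|\sfP_{\theta_1})\le(A\tau\sqrt D)^{2j+2}+(A\tau D)^{K+1}.
\]
\end{Lem}

Let $j\ge0$ be the least integer with $D^{-\alpha(j+1)}\le D^{-1/2}\eps^{1/(j+1)}$. Then $j<J$ and $\psi\le2D^{-1/2}\eps^{1/(j+1)}$. If $j\ge1$, minimality also gives $\psi\le2D^{-\alpha j}$. Fix $K\ge(2J+1)\vee(2\varkappa/\eta)$ and put $\tau=c'(\psi\wedge D^{-1-\eta})$, where $c'>0$ is small in terms of $d,\beta,H,K$.

If $j\ge1$, Lemma \ref{lem:pair} applies, and each of its two terms is at most $\eps^2/2$. If $j=0$, take both generators equal to zero. The relative entropy is then at most $CD\tau^2\le\eps^2$. In both cases we have a pair with
\begin{equation}\label{eq:twopoint}
 \sigma_0^2-\sigma_1^2=c'\big(\psi(\eps,D)\wedge D^{-1-\eta}\big),\qquad\KL(\sfP_{\theta_0}\|\sfP_{\theta_1})\le\eps^2.
\end{equation}
The lower bound follows from \eqref{eq:debruijn}. \qed

\subsection{Proof of Lemma \ref{lem:thin}}\label{app:thin}

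Let $m$ be the largest integer not exceeding $(N_j/2)^{1/d}/(1+j\beta)$. If $m=0$, then $j^{2\beta}N_j^{-\alpha}\ge c$, and we may use the single set $S=\{0\}$ with $r_j=1$.

Otherwise, split $[0,1]^d$ into $m^d$ equal closed cubes. On each cube take the Taylor polynomial of $g$ of degree $\lfloor\beta\rfloor$ at a vertex, as in \citep[Lemma A.1]{YP}, and round its coefficients to multiples of $m^{-\beta}$. The error in each coordinate is at most $Cm^{-\beta}$. Let $S$ be the union of the images of the cubes under these polynomials. By \eqref{eq:dim}, the radius $r_j=C\sqrt D\,m^{-\beta}$ satisfies the stated bound.

The composition of $Q\in\cP_j$ with one of these polynomials has degree at most $j\beta$ in $d$ variables. So vanishing on $S$ imposes at most $m^d(1+j\beta)^d\le N_j/2$ linear conditions, and $S$ is $j$-thin. The Taylor coefficients are bounded by $H\vee1$. Hence the logarithm of the number of possible sets is at most $CDm^d\log(2m)\le CjD^{j+1}\log D$. \qed

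\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}

Let $p$ and $q$ be the densities of $\mu*\gamma_v$ and $\nu*\gamma_w$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
 \Big|\int F(p-q)\Big|\le\hel\,\big(\|F\|_{L^2(p)}+\|F\|_{L^2(q)}\big).
\end{equation}
For $F(y)=\|y\|^2-vD$, the left side is at least $(w-v)D-1$. Each norm on the right is at most $3+\sqrt{2D}+(w-v)D$. This proves (i).

If $w-v>D^{-1/2}$, then (ii) follows from (i). Otherwise we may enlarge $\tau$ and assume that $\tau=w-v\le D^{-1/2}$. Consider the bilinear forms
\[
 L(Q,Q')=\int QQ'\,\dd(\nu*\gamma_\tau),\qquad L'(Q,Q')=\int QQ'\,\dd\mu.
\]
Let $\Xi$ be the Hilbert--Schmidt norm of $L-L'$ on $(\cP_j,\|\cdot\|_*)$.

\head{Step 1: $\Xi\le C^j\hel$.} Let $R$ be any polynomial of degree at most $2j$, and put
\[
 F=e^{-v\Delta/2}R=e^{-w\Delta/2}\big(e^{\tau\Delta/2}R\big).
\]
By \eqref{eq:hermite}, $\int Fp=\int R\,\dd\mu$ and $\int Fq=\int R\,\dd(\nu*\gamma_\tau)$. By \eqref{eq:shift} and \eqref{eq:hermite}, both norms in \eqref{eq:cs} are at most $e^{3j}\|R\|_*$. Let $\delta_\bk$ be the difference between the $\bk$-th moments of $\nu*\gamma_\tau$ and $\mu$. Maximizing over $R$, we obtain
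\[
 \sum_{|\bk|\le2j}\delta_\bk^2/\bk!\le4e^{6j}\hel^2.
\]
The polynomials $x^\bk/\sqrt{\bk!}$ with $|\bk|\le j$ are an orthonormal basis of a space containing $\cP_j$. Therefore
\[
 \Xi^2\le\sum_{|\bk|,|\bl|\le j}\frac{\delta_{\bk+\bl}^2}{\bk!\,\bl!}\le\sum_{|\bk|\le2j}\frac{2^{|\bk|}\delta_\bk^2}{\bk!}\le4^{j+1}e^{6j}\hel^2.
\]

\head{Step 2: two properties of $L$.} A harmonic polynomial is fixed by $e^{-\tau\Delta/2}$. So \eqref{eq:hermite} gives, for $Q\in\cP_j$,
\[
 L(Q,Q)=\sum_\bk\frac{\tau^{|\bk|}}{\bk!}\int(\partial^\bk Q)^2\,\dd\nu.
\]
In $\sum_lL(\partial_lQ,\partial_lQ)$ the same terms appear, multiplied by $|\bk|/\tau$. Hence the derivative $\partial_z=\sum_lz_l\partial_l$ satisfies
\begin{equation}\label{eq:markov}
 L(\partial_zQ,\partial_zQ)\le\frac{j\|z\|^2}\tau\,L(Q,Q),\qquad Q\in\cP_j.
\end{equation}
Next, put $\bar\tau=\tau/e^2$. For $Q\in\cP_k$, the same expansion and \eqref{eq:shift} give
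\begin{equation}\label{eq:coerc}
 L(Q,Q)\ge\tau^k\int\|Q(x+\cdot)\|_*^2\,\dd\nu(x)\ge\bar\tau^k\|Q\|_*^2.
\end{equation}

\head{Step 3: Christoffel kernels.} For a subspace $W\subseteq\cP_k$ with $k\le j$, define
\[
 \cK_W(x)=\sup\{Q(x)^2:\ Q\in W,\ L(Q,Q)\le1\}=\sum_iQ_i(x)^2,
\]
where $(Q_i)$ is any $L$-orthonormal basis of $W$. Choose the basis to be orthogonal for $\|\cdot\|_*$ as well. By \eqref{eq:coerc}, $\|Q_i\|_*^2\le\bar\tau^{-k}$. The Cauchy--Schwarz inequality gives
\[
 \Big|\int\cK_W\,\dd\mu-\dim W\Big|=\Big|\sum_i(L'-L)(Q_i,Q_i)\Big|\le\Xi\,\bar\tau^{-k}\sqrt{N_k}.
\]
Suppose, for contradiction, that
\begin{equation}\label{eq:contra}
 \Xi\le\bar\tau^j\sqrt{N_j}/4.
\end{equation}
The sequence $\bar\tau^k\sqrt{N_k}$ decreases, by \eqref{eq:dim} and $\tau\le D^{-1/2}$. Thus the error above is at most $N_k/4$ for every $k\le j$. Let $S$ be the thin set, and let $V\subseteq\cP_j$ consist of the polynomials vanishing on it. Then
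\begin{equation}\label{eq:traces}
 \int\cK_V\,\dd\mu\ge N_j/4,\qquad\int\cK_{\cP_k}\,\dd\mu\le5N_k/4\quad(0\le k\le j).
\end{equation}

\head{Step 4: conclusion.} For $x$ in the support of $\mu$, choose $z$ with $\|z\|\le r$ and $x+z\in S$. Every $Q\in V$ satisfies
\[
 Q(x)=-\sum_{i=1}^j\partial_z^iQ(x)/i!,\qquad\partial_z^iQ\in\cP_{j-i}.
\]
Applying \eqref{eq:markov} $i$ times to the $i$-th term, we find
\[
 \sqrt{\cK_V(x)}\le\sum_{i=1}^j\frac1{i!}\Big(\frac{jr^2}\tau\Big)^{i/2}\sqrt{\cK_{\cP_{j-i}}(x)}.
\]
Take $L^2(\mu)$-norms and use \eqref{eq:traces} together with $N_{j-i}\le(j/D)^iN_j$. This gives
\[
 1\le\sqrt5\sum_{i\ge1}\frac1{i!}\Big(\frac{j^2r^2}{\tau D}\Big)^{i/2}\le\sqrt5\,(e^{1/3}-1)<1,
\]
a contradiction. So \eqref{eq:contra} fails. Step 1 and $N_j\ge(D/j)^j$ now yield (ii). \qed

\subsection{Proof of Lemma \ref{lem:pair}}\label{app:pair}

By Proposition \ref{pr:abi}, there is a list $\mathcal Z$ of at most $4(2jD)^j$ matrices in $\{\pm1\}^{D\times j}$ such that a uniformly chosen $Z\in\mathcal Z$ has $(2j+1)$-wise independent unbiased entries, and $Z$ has the same law as $-Z$. For $b\in\R^j$, let $\mu_b$ be the law of $Zb$. For a signed measure $\pi$ on $\R^j$, put $\mu_\pi=\int\mu_b\,\dd\pi(b)$. Let $\Lambda=\{\bk\in\mathbb Z_+^j:|\bk|\le j\}$, so that $|\Lambda|\le4^j$. We write $\sqrt\bk$ for the componentwise square root.

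\head{Step 1: noise as a change of amplitudes.} Let $\pi$ be a probability measure on $\{\|b\|^2\le j\}$ and let $\zeta\in[0,1]$. We claim that there are reals $w_\bk$ with $\sum_\bk|w_\bk|\le2\zeta(32j)^j$ such that
\begin{equation}\label{eq:absorb}
 \int Q\,\dd(\mu_\pi*\gamma_\zeta-\mu_\pi)=\sum_{\bk\in\Lambda}w_\bk\int Q\,\dd\mu_{\sqrt\bk}\qquad\text{whenever }\deg Q\le2j+1.
\end{equation}

Fix such a $Q$. In computing $\E Q(Zb+\sqrt\zeta\xi)$ we may treat the entries of $Z$ as fully independent. The coordinates of $Zb+\sqrt\zeta\xi$ are then i.i.d.\ and symmetric. Put $p_s=\sum_lb_l^{2s}$. The variance of a coordinate is $p_1+\zeta$, and its cumulant of order $2s\ge4$ is a universal multiple of $p_s$. Hence
\[
 \E Q(Zb+\sqrt\zeta\xi)=\Phi(p_1+\zeta,p_2,\dots,p_j),
\]
where $\Phi$ is a polynomial of degree at most $j$ when its $s$-th variable is given weight $s$. Consequently
\[
 G(x)=\Phi\Big(\sum_lx_l,\dots,\sum_lx_l^j\Big),\qquad x\in\mathbb C^j,
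\]
has total degree at most $j$, and $G(\bk)=\int Q\,\dd\mu_{\sqrt\bk}$. Let $M=\max_\Lambda|G|$. In Newton's formula $G(x)=\sum_{\bk\in\Lambda}G_\bk\prod_l\binom{x_l}{k_l}$, the forward differences $G_\bk$ are bounded by $2^jM$. Also $|\binom{x_l}{k_l}|\le(1\vee|x_l|)^{k_l}$. Therefore
\[
 |G(x)|\le8^j(1\vee\|x\|_\infty)^jM.
\]

Now let $\|b\|^2\le j$ and $z\in\mathbb C$, $|z|\le1$. The $s$-th of the numbers $p_1+z,p_2,\dots,p_j$ has modulus at most $(2j)^s$. By Newton's identities, they are the power sums of some $x\in\mathbb C^j$ whose elementary symmetric functions satisfy $|e_s|\le(2j)^s$. The $x_l$ are the roots of the monic polynomial with coefficients $\pm e_s$, so $\|x\|_\infty\le4j$. It follows that $|\Phi(p_1+z,p_2,\dots,p_j)|\le(32j)^jM$ on the unit disc. By the Schwarz lemma,
\[
 |\Phi(p_1+\zeta,p_2,\dots,p_j)-\Phi(p_1,\dots,p_j)|\le2\zeta(32j)^jM.
\]
Integrating over $\pi$, we see that the left side of \eqref{eq:absorb} is a linear functional of $(G(\bk))_{\bk\in\Lambda}\in\ell_\infty(\Lambda)$ with norm at most $2\zeta(32j)^j$. The Hahn--Banach theorem proves the claim.

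\head{Step 2: removing the effect on higher moments.} Choose $\kappa_0,\dots,\kappa_K$ such that
\[
 \sum_{r=0}^K\kappa_r(r/K)^m=\mathbf 1\{m\le2j+1\},\qquad0\le m\le K.
\]
Here $\kappa_r$ is the sum of the coefficients of degree at most $2j+1$ in the $r$-th Lagrange polynomial for the nodes $0,1/K,\dots,1$. In particular, $|\kappa_r|\le(2K)^K$.

List the points $(r/K)\sqrt\bk$, with repetitions, as $b^{1},\dots,b^{I}$, where $I\le4^j(K+1)$. They do not depend on $\pi$. Let $\lambda_1,\dots,\lambda_I$ be the corresponding products $\kappa_rw_\bk$, and let $\lambda=\sum_i\lambda_i\delta_{b^{i}}$. Scaling $b$ by $r/K$ multiplies the moments of $\mu_b$ of order $m$ by $(r/K)^m$. Hence
\begin{equation}\label{eq:match}
 \text{the moments of }\mu_{\pi+\lambda}\text{ equal those of }
 \begin{cases}\mu_\pi*\gamma_\zeta&\text{in orders }0,\dots,2j+1,\\ \mu_\pi&\text{in orders }2j+2,\dots,K.\end{cases}
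\end{equation}
Moreover, $\sum_i\lambda_i=0$ and $|\lambda_i|\le\zeta K^{CK}$.

\head{Step 3: the generators.} For $u\in[0,1]^d$, let $y(u)$ be the volume of the ball whose center is that of the cube and whose boundary passes through $u$. The variable $y(U)$ has density $1$ on $[0,y_0]$, where $y_0$ is the volume of the inscribed ball. Put $\ell=y_0/(10I)$ and split $[0.5y_0,0.9y_0]$ into $I$ intervals of length $4\ell$.

Given $a\in[-\ell,\ell]^I$, define a smooth path $\Gamma_a:\R\to\R^j$ as follows. On the $i$-th interval it moves along the segment from $0$ to $b^{i}$ in time $\ell$, stays at $b^{i}$ for time $\ell+a_i$, and returns to $0$ in time $\ell$. Elsewhere it is zero. All moves use one fixed $C^\infty$ profile that is flat at both ends.

The map $\phi_a=\Gamma_a\circ y$ vanishes near the center and near the boundary of the cube. Its derivatives of orders up to $\lfloor\beta\rfloor+1$ are bounded by $K^{CK}$. Let $\pi'$ be the law of $\phi_0(U)$. If $\sum_ia_i=0$, then $\phi_a(U)$ has law $\pi'+\sum_ia_i\delta_{b^{i}}$.

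Let $N=\lceil|\mathcal Z|^{1/d}\rceil$ and $q=|\mathcal Z|/N^d\in[2^{-d},1]$. Split $[0,1]^d$ into $N^d$ equal cubes, and assign a distinct cube $u_Z+[0,1/N]^d$ to each entry $Z$ of the list. For $\rho>0$, put
\[
 g_a(u)=\rho\,Z\,\phi_a\big(N(u-u_Z)\big)
\]
on that cube, and $g_a=0$ on unassigned cubes.

Apply Steps 1 and 2 to $\pi=q\pi'+(1-q)\delta_0$ and $\zeta=K^{-C_1K}$, with $C_1$ so large that $|\lambda_i|\le q\ell$. Set $\rho^2=\tau/\zeta$. Let $g^{(0)}$ and $g^{(1)}$ be the maps $g_a$ with $a=0$ and $a=(\lambda_i/q)_i$. The laws $\nu_0,\nu_1$ of $g^{(0)}(U),g^{(1)}(U)$ are the dilations of $\mu_\pi$ and $\mu_{\pi+\lambda}$ by $\rho$.

Put $B=j^2\rho^2$, so that $\tau\le B\le K^{CK}\tau$. Both generators are smooth and satisfy $\|g\|^2\le BD$. Their coordinates have $k$-th derivatives bounded by $\rho K^{CK}N^k$ for $0\le k\le\lfloor\beta\rfloor+1$. Interpolating between the last two orders bounds their H\"older constants by $\rho K^{CK}N^\beta$. Finally, $N^{2\beta}\le K^{CK}D^{\alpha j}$. For large $C_0$, the assumption on $\tau$ therefore gives $g^{(0)},g^{(1)}\in\cG$ and $BD\le1/(16e)$. We take
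\[
 \sfP_{\theta_0}=\nu_0*\gamma_{1/2+\tau},\qquad\sfP_{\theta_1}=\nu_1*\gamma_{1/2}.
\]

\head{Step 4: moment tensors.} Let $\sfM_k(\nu)=\int x^{\otimes k}\dd\nu$. Its squared Frobenius norm is $\E\langle X,X'\rangle^k$ for independent $X,X'\sim\nu$. All our measures are symmetric, so their odd moments vanish.

Let $X=\rho Zb$ and $X'$ be independent with law $\nu_0$, where $b\sim\pi$. Given $b$ and $X'$, the product $\langle X,X'\rangle$ is a linear combination of the entries of $Z$ with variance $\rho^2\|b\|^2\|X'\|^2\le B^2D$. For even $k\le2j$, Khintchine's inequality bounds its $k$-th moment by $(kB^2D)^{k/2}$. For larger $k$ we also use $|\langle X,X'\rangle|\le BD$. In the Gaussian case, $\E\langle\xi,\xi'\rangle^k=(k-1)!!\,D(D+2)\cdots(D+k-2)$ for even $k$. Thus
\[
 \|\sfM_k(\nu_0)\|^2\le(kB)^kD^{(k/2)\vee(k-j)},\qquad\|\sfM_k(\gamma_\tau)\|^2\le(kB)^kD^{k/2}.
\]
The tensor $\sfM_m(\nu_0*\gamma_\tau)-\sfM_m(\nu_0)$ is the symmetrization of $\sum_{k\ge2}\binom mk\sfM_{m-k}(\nu_0)\otimes\sfM_k(\gamma_\tau)$. For $m\ge2j+2$ and $k\ge2$, we have $(m/2)\vee(m-k/2-j)\le m-j-1$. Consequently,
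\begin{equation}\label{eq:tensor}
 \|\sfM_m(\nu_0*\gamma_\tau)-\sfM_m(\nu_0)\|^2\le(4mBD)^mD^{-j-1},\qquad m\ge2j+2.
\end{equation}

\head{Step 5: the divergence.} We use the standard moment expansion of the $\chi^2$-divergence (cf.\ \citealp{WY,Doss}). Let $p_0,p_1,\varphi$ be the densities of $\sfP_{\theta_0},\sfP_{\theta_1},\gamma_{1/2}$. Since $\nu_1$ is centered and supported in $\cB$, Jensen's inequality gives $p_1\ge\varphi/e$. Also $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,\dd y=e^{2\langle x,x'\rangle}$. We expand this exponential and integrate term by term, which is allowed because $\tau<1/2$. This gives
\[
 \KL(\sfP_{\theta_0}\|\sfP_{\theta_1})\le e\int\frac{(p_0-p_1)^2}\varphi=e\sum_{m\ge0}\frac{2^m}{m!}\|\sfM_m(\nu_0*\gamma_\tau)-\sfM_m(\nu_1)\|^2.
\]
By \eqref{eq:match}, the terms with $m\le2j+1$ vanish, and $\sfM_m(\nu_1)=\sfM_m(\nu_0)$ for $2j+2\le m\le K$. For $m>K$ we use $\|\sfM_m(\nu_1)-\sfM_m(\nu_0)\|^2\le4(BD)^m$. With \eqref{eq:tensor} and $m^m\le e^mm!$, the right side is at most
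\[
 2eD^{-j-1}\sum_{m\ge2j+2}(8eBD)^m+8e\sum_{m>K}(2BD)^m\le(CB\sqrt D)^{2j+2}+(CBD)^{K+1}.
\]
Since $CB\le A\tau$ for large $C_0$, the lemma follows. \qed

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

\head{Step 1: an estimate.} The statistic $(nD)^{-1}\sum_i\|Y_i\|^2$ has bias at most $1/D$ and variance at most $C/(nD)$. Hence
\begin{equation}\label{eq:trivial}
 \fR(n,D)\lesssim D^{-1}+(nD)^{-1/2}.
\end{equation}
We claim that for every $j\ge1$, with a large constant $C_2$,
\begin{equation}\label{eq:upper}
 \fR(n,D)\lesssim\tau:=C_2\Big\{j^{2+2\beta}(j/D)^{\alpha j}+\sqrt j\,\Big(\frac{D\log(nD)}n\Big)^{\frac1{2j}}\Big\}.
\end{equation}
By \eqref{eq:trivial} we may assume that $\tau\le D^{-1/2}$. Note that $\tau\ge n^{-1/2}$.

Replace $Y_i$ by $(Y_i+\xi_i')/\sqrt2$ with independent standard Gaussian $\xi_i'$. This randomization can be averaged out at the end, because the loss is convex. The generator stays in $\cG$, and the noise variance becomes $v^*=(1+\sdata^2)/2\in[1/2,1)$. Take a grid in $[1/2,1]$ with step $(nD)^{-2}$. Moving $v^*$ to the nearest grid point changes the law of the sample by at most $C\sqrt{nD}\,(nD)^{-2}\le C/n$ in total variation. So it suffices to construct an estimate with values in $[1/2,1]$ and error $O(\tau)$ when $v^*$ is on the grid.

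For grid points $v\le w-\tau$ and $S\in\fS_j$, consider two convex classes. The first consists of all $\mu*\gamma_v$ with $\mu$ supported in $\cB$ and within distance $r_j$ of $S$. We discard $S$ if this class is empty. The second consists of all $\nu*\gamma_w$ with $\nu$ supported in $\cB$. By Lemmata \ref{lem:thin} and \ref{lem:sep}(ii), their Hellinger distance is at least $h_0=(c\tau\sqrt{D/j})^j$. Take the test between them given by Proposition \ref{pr:lecam}. Say that $v$ \emph{defeats} $w$ if, for some $S$, this test chooses the first class. Let $\widehat v$ be the largest undefeated grid point.

Suppose that every test in which one of the two classes contains the true law is correct. Then $v^*$ is undefeated and defeats every $w\ge v^*+\tau$. Hence $0\le\widehat v-v^*<\tau$. The opposite event has probability at most $C(nD)^4|\fS_j|e^{-nh_0^2/2}$. This is at most $1/n$ for large $C_2$, because $nh_0^2\ge(cC_2)^{2j}D^{j+1}\log(nD)$. Thus $2\widehat v-1$ attains \eqref{eq:upper}.

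\head{Step 2: a lower bound.} Apply Lemma \ref{lem:pair} with $K=2j+1$ and
\begin{equation}\label{eq:lower}
 \tau_j=A^{-1}\min\big\{D^{-\alpha j},\,D^{-1}(4n)^{-1/(2j+2)}\big\}.
\end{equation}
Then $\KL(\sfP_{\theta_0}\|\sfP_{\theta_1})\le1/(2n)$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Le Cam's two-point bound gives $\fR(n,D)\ge\tau_j/4$.

\head{Step 3: choice of $j$.} Put
\[
 E=\sqrt{(\beta/d)\log n\log D},\qquad j=\Big\lceil\sqrt{\log n/(2\alpha\log D)}\,\Big\rceil.
\]
Under the growth conditions of \eqref{eq:sharp}, we have $j\to\infty$, and both $\alpha j\log D$ and $(\log n)/(2j)$ equal $(1+o(1))E$. Moreover, $\log D=o(E)$. Since $\log j=o(\log D)$, also $\log A=O(j\log j)=o(E)$. Therefore both \eqref{eq:upper} and \eqref{eq:lower} equal $e^{-(1+o(1))E}$.

Now assume only that $\log n\le D\le n$ and $n$ is large. Then $j\log D\asymp(\log n)/j\asymp E$ and $j\le C\sqrt D$. So $\log A\lesssim E$ and $\tau_j\ge e^{-CE}$. If $D\le\sqrt n$, the bound \eqref{eq:upper} is at most $CD^{-\alpha j/4}+C\sqrt j\,n^{-1/(6j)}\le e^{-cE}$. If $D>\sqrt n$, then $E\asymp\log D$, and \eqref{eq:trivial} suffices. \qed

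\section{Proof of Theorem \ref{th:poly}}\label{app:poly}

The lower bound in \eqref{eq:poly} follows from \eqref{eq:twopoint} with $\eps^2=1/(2n)$ and the two-point bound. The upper bound $D^{-1}$ is \eqref{eq:trivial}, and nothing more is claimed if $n\le D\log D$. Otherwise, the second summand in the infimum increases with $j$ and dominates the first at $j=\lceil\varkappa/\alpha\rceil$. So only bounded $j$ matter, up to a factor of $2$. For these we apply \eqref{eq:upper}, noting that $\log(nD)\le(\varkappa+1)\log D$.

Consider \eqref{eq:plateau}. The lower limit on $n$ gives $(D\log D/n)^{1/(2j)}\le D^{-\alpha j}$, and hence $\fR\lesssim D^{-\alpha j}$. The upper limit gives $D^{-1/2}n^{-1/(2k)}\ge D^{-\alpha j}$ for all $k\ge j+1$. Hence $\psi(n^{-1/2},D)\ge D^{-\alpha j}$. The condition on $j$ implies $\alpha j>1$, so we may take $\eta=\alpha j-1$ in \eqref{eq:poly}. \qed

\section{Proof of Corollary \ref{co:den}}\label{app:den}

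We keep the notation $E$ of Appendix \ref{app:sharp}, and recall that $\log D=o(E)$ and $E=o(\log n)$. For $t\in[1/2,1]$, the law of $X_t$ has a Gaussian component of variance at least $1/2$, so $\E\|s_\theta(X_t,t)\|^2\le2D$. Also $\E\langle s_\theta(X_t,t),X_t\rangle=-D$ and $\E\|X_t\|^2\le D+1$. Hence $\|s_\theta\|_\theta\asymp\sqrt D$.

\head{Step 1: the upper bound.} Let $\widehat s$ be the estimate of Proposition \ref{pr:yp}, and let $\widehat v\in[0,1]$ be an estimate of $\sdata^2$ attaining \eqref{eq:sharp}. Let $\widehat f$ be the projection of
\[
 m_t^{-1}\big\{y+(m_t^2\widehat v+1-m_t^2)\,\widehat s(y,t)\big\}
\]
onto $\cB$. By \eqref{eq:score}, $\|\widehat f-f^*\|_{\theta^*}\lesssim\|\widehat s-s^*\|_{\theta^*}+\sqrt D\,|\widehat v-\sdata^2|$. The loss is also bounded by $2$. Its expectation is thus at most $n^{-c}+e^{-(1+o(1))E}$.

\head{Step 2: the lower bound.} Use the pair from \eqref{eq:lower}, with $\tau_j=e^{-(1+o(1))E}$, and let $f_0,f_1$ be its denoisers. By \eqref{eq:score},
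\[
 f_0-f_1=m_t\tau_j\,s_{\theta_0}+m_t^{-1}(1-m_t^2/2)(s_{\theta_0}-s_{\theta_1}).
\]
With \eqref{eq:debruijn}, this gives $\|f_0-f_1\|_{\theta_0}\ge c\tau_j\sqrt D-Cn^{-1/2}$. We may assume that $\widehat f$ takes values in $\cB$. The two laws of $X_t$ are within $n^{-1/2}$ in total variation, so $\|\widehat f-f_1\|_{\theta_1}\ge\|\widehat f-f_1\|_{\theta_0}-2n^{-1/4}$. Therefore, for every sample,
\[
 \|\widehat f-f_0\|_{\theta_0}+\|\widehat f-f_1\|_{\theta_1}\ge c\tau_j\sqrt D-Cn^{-1/4}=e^{-(1+o(1))E}.
\]
The two-point bound completes the proof. \qed

\section{Tools from probability theory and statistics}

\begin{Prop}[\citealp{BGMZ}]\label{pr:poinc}
There is an absolute constant $C$ such that, for every probability measure $\mu$ on $\cB$, every $v\in[1/2,1]$ and every smooth $F\in L^2(\mu*\gamma_v)$,
\[
 \mathrm{Var}_{\mu*\gamma_v}(F)\le C\int\|\nabla F\|^2\,\dd(\mu*\gamma_v).
\]
\end{Prop}

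\begin{Prop}[\citealp{LeCam}, Section 16.4]\label{pr:lecam}
Suppose that two convex sets of probability densities are at Hellinger distance at least $h_0$. Then there is a test based on $n$ i.i.d.\ observations whose error probability is at most $2e^{-nh_0^2/2}$, uniformly over both sets.
\end{Prop}

\begin{Prop}[\citealp{ABI}]\label{pr:abi}
For all $m,j\ge1$ there is a list of at most $2(2m)^j$ vectors in $\{\pm1\}^m$ such that a uniformly chosen entry has $(2j+1)$-wise independent unbiased coordinates. Appending the negatives of all entries preserves this property.
\end{Prop}

The last result is used only for the upper bound in Corollary \ref{co:den}.

\begin{Prop}[\citealp{YP}, Theorem 3.4 with $t_0=1/2$, $T=2$, $\delta=1/n$]\label{pr:yp}
Grant Assumption \ref{as}, and let $n$ be large with $n\ge(D\log n)^C$. Then, with probability at least $1-1/n$, the denoising score matching estimate satisfies $\|\widehat s-s^*\|_{\theta^*}^2\le(D\log n)^Cn^{-2\beta/(2\beta+d)}$.
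\end{Prop}

\begin{thebibliography}{99}\small

\bibitem[Alon et al.(1986)]{ABI} N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.

\bibitem[Bardet et al.(2018)]{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli}, 24, 2018.

\bibitem[Bui(2026)]{Bui} Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

\bibitem[Diakonikolas and Kane(2020)]{DK} I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{FOCS}, 2020.

\bibitem[Dillon(2025)]{Dillon} T. Dillon. Fixed-strength spherical designs. Preprint, 2025.

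\bibitem[Doss et al.(2023)]{Doss} N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Gonz\'alez-Sanz et al.(2025)]{GMSS} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio, and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976, 2025.

\bibitem[Kadkhodaie et al.(2026)]{KPCS} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

\bibitem[Kileel and Pereira(2019)]{KP} J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007, 2019.

\bibitem[Kotekal(2024)]{Kotekal} S. Kotekal. Variance estimation in compound decision theory under boundedness. In \emph{NeurIPS}, 2024.

\bibitem[Kuperberg(2006)]{Kuperberg} G. Kuperberg. Numerical cubature using error-correcting codes. \emph{SIAM J. Numer. Anal.}, 44, 2006.

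\bibitem[Le~Cam(1986)]{LeCam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem[Lindsay(1989)]{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17, 1989.

\bibitem[Matias(2002)]{Matias} C. Matias. Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.}, 6, 2002.

\bibitem[Pauwels et al.(2018)]{PPL} E. Pauwels, M. Putinar, and J.-B. Lasserre. Data analysis from empirical moments and the Christoffel function. arXiv:1810.08480, 2018.

\bibitem[Poon(1996)]{Poon} C.-C. Poon. Unique continuation for parabolic equations. \emph{Comm. Partial Differential Equations}, 21, 1996.

\bibitem[Shen(2026)]{Shen} Z. Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.

\bibitem[Wu and Yang(2020)]{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

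\bibitem[Yakovlev and Puchkin(2025)]{YP} K. Yakovlev and N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. In \emph{COLT}, 2025.

\bibitem[Yakovlev et al.(2025)]{YMP} K. Yakovlev, A. Markovich, and N. Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.

\end{thebibliography}

\end{document}
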